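\documentclass[reqno,11pt]{amsart}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathscr X}
\newcommand{\Y}{\mathscr Y}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\fm}{\mathfrak m}

\begin{document}
\title[Network recovery from imperfect recordings]{Graphon Hawkes Processes: Identifiability and Network Recovery from Imperfect Recordings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recordings of interacting events are imperfect: locations are binned or misread, and large parts of the system are not observed. We determine what such a recording reveals about a graphon Hawkes process when the latent space, the graphon and the recording mechanism are all unknown. Two models produce records with the same law if and only if they agree after merging locations with the same influence and deleting events that cannot affect the record. When all events are detected, this holds for every temporal kernel, and the kernel is identified as well. When events may be missed, it holds for a known kernel with a jump, or a comparable singularity, at a positive lag, and it fails for the exponential kernel. For such singular kernels, the spike train of one neuron determines almost every strongly connected finite network, which can then be estimated at the parametric rate. For Lipschitz graphons with increasing degree function, observed in $B$ spatial bins during a time $T$, we show that the minimax error is of order $\log(B\log T)/(B\log T)$ when excitation has a latency.
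\end{abstract}
\maketitle

\section{Introduction}
Hawkes processes \cite{Hawkes} are fitted to spike trains, case reports and earthquake catalogues in order to learn which places influence which. The data rarely show the process itself. Locations are rounded, events are attributed to the wrong source, and most of the system may lie beyond the reach of the instrument.

Baars, Laeven and Mandjes \cite{BLM24,BLM26} describe such systems by the graphon Hawkes process, which has conditional intensity density
\begin{equation}\label{intensity}
\lambda(t,x)=\nu(x)+\sum_{t_i<t}W(x,x_i)h(t-t_i)
\end{equation}
on a measure space $(\X,\mu)$. In \cite{BLM26} they prove consistency and support recovery for a penalized least-squares estimator, assuming that every event is seen at its exact location. Their application shows how demanding this assumption is. The depths of the spikes are known on a grid of $164$ values and are made continuous by jittering. The spikes have passed through a sorting algorithm, and the probes reach only a small part of the brain.

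We ask which features of the network survive in such data. An event at $x$ is either missed or recorded with a random \emph{reading}, according to an unknown law $Q(x,\cdot)$. This covers binning, location errors, under-reporting and hidden regions. It also covers the extreme cases in which no locations are recorded, or in which only one node of a network is observed.

The record is in general no longer a Hawkes process, and it shows neither where an event occurred nor which event triggered it. Two changes of the model clearly leave its law intact. One may merge locations that have the same influence, and one may delete missed events that cannot have recorded descendants. Our main results, Theorems~\ref{thm full} and~\ref{thm missed}, state that \emph{there is no other ambiguity}. This answers, for the model \eqref{intensity}, the question that Blackwell and Koopmans \cite{BK} posed for functions of Markov chains. For Markov chains the answer is different: equivalent models are related by linear changes of coordinates, which need not come from merging states \cite{IAK}.

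Our approach rests on the branching representation of \cite{HO}. Cluster densities and cumulants of the record are sums over family trees, as shown for cumulants of multivariate processes in \cite{JHR}. Because the kernel in \eqref{intensity} is separable, each term is a tree density of $W$ multiplied by a function of the event times that involves only $h$. The main work is to prove that these functions of time are linearly independent. The tree densities then determine the model through a moment problem.

This last step follows the theory of fractional isomorphism of graphons of Greb\'ik and Rocha \cite{GR}. The closest earlier result that we know is that of Hladk\'y, Hng and Limbach \cite{HHL}: two symmetric graphons generate branching processes with the same law exactly when they are fractionally isomorphic. There the whole family tree is observed. Here none of its edges is observed, different trees are superposed, and vertices may be missing.

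Within the Hawkes literature, \cite{HJS,UK} develop methods for coarsened locations, and \cite{WS,MS} recover edges between observed nodes in the presence of hidden ones. The idea of exploiting a discontinuity of the kernel appears in \cite{MS}, for the jump at lag zero. Ambiguities between excitation and an unobserved environment are studied in \cite{JL,Cox}. Our results differ from these in that they give a necessary and sufficient condition, place no structural restriction on the network or on $Q$, and recover the hidden part of the network too.

The paper is organized as follows. Section~\ref{sec setup} defines the model and the two operations described above. Section~\ref{sec ident} contains the identifiability theorems and their consequences. In Section~\ref{sec est} we turn to estimation from a single path: we obtain a uniformly consistent estimator, the parametric rate for finite networks, and the minimax rate for binned locations. Section~\ref{sec conclusion} lists what remains open.

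\subsection*{Conventions}
We write $[n]=\{1,\dots,n\}$, and $\omega_S=\sum_{v\in S}\omega_v$ for a vector $\omega$ and a set $S$ of indices. Trees are finite and rooted, and a vertex counts as one of its own descendants. Primes refer to a second model. Positive constants $c,C$ may change from line to line.

\subsection*{Appendices}
Appendix~A contains the two linear independence lemmas. Appendix~B contains the remaining proofs.

\section{Setup and main assumptions}\label{sec setup}
Fix a standard Borel space $\Y$ of readings, and put $\Y^\dagger=\Y\cup\{\dagger\}$, where $\dagger$ stands for a missed event. A \emph{model} $\fm=(\X,\mu,\nu,W,Q)$ consists of a standard Borel space $\X$ with a $\sigma$-finite measure $\mu$, measurable functions $\nu$ on $\X$ and $W\ge0$ on $\X^2$, and a Markov kernel $Q$ from $\X$ to $\Y^\dagger$. On bounded functions, with the supremum norm, define
$$Uf(y):=\int_\X f(x)W(x,y)\,\mu(\dd x).$$
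The following assumption is in force throughout.

\begin{assumption}\label{ass basic}
The kernel $h$ is a probability density on $(0,\infty)$, and $\nu>0$. There are $C_0<\infty$ and $\varrho<1$ such that $\int\nu\,\dd\mu\le C_0$ and $\|U^j\|\le C_0\varrho^j$ for all $j\geq0$.
\end{assumption}

The bound on $U$ is the usual stability condition, and it follows from Assumption~2 of \cite{BLM26}. Normalizing $h$ fixes the scale of $W$.

The stationary process is constructed as follows \cite{HO,BLM24}. Immigrants form a Poisson process on $\R\times\X$ with intensity $\nu(x)\,\dd t\,\mu(\dd x)$. An event at $(s,y)$ has a Poisson process of children with intensity $W(x,y)h(t-s)\,\dd t\,\mu(\dd x)$. The descendants of an immigrant form its \emph{cluster}. The mean intensity $\bar\lambda\in L^1(\mu)$ satisfies
\begin{equation}\label{mean}
\bar\lambda(x)=\nu(x)+\int_\X W(x,y)\bar\lambda(y)\,\mu(\dd y).
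\end{equation}
Each event $(t,x)$ independently receives a value $\ell\sim Q(x,\cdot)$. The \emph{record} $N^\circ$ consists of the pairs $(t,\ell)$ with $\ell\ne\dagger$.

When events can be missed, we need a condition on $\phi(\tau):=\int e^{\ii\tau t}h(t)\,\dd t$.

\begin{assumption}\label{ass sing}
There are $\gamma>0$, lags $0\le a_1<\dots<a_L$ with $a_L>0$, and nonzero $J_1,\dots,J_L\in\mathbb C$ such that
$$\phi(\tau)=\tau^{-\gamma}\big(P(\tau)+o(1)\big)\quad\text{as }\tau\to\infty,\qquad P(\tau):=\sum_{l\in[L]}J_le^{\ii a_l\tau}.$$
\end{assumption}

Integration by parts gives this, with $\gamma=1$, when $h$ is absolutely continuous with integrable derivative apart from finitely many jumps, at least one of them at a positive lag. Examples are step functions and truncated or delayed exponentials. Delayed gamma densities also qualify.

We now formalize merging and deletion. Let $Z$ be a standard Borel space with a distinguished point $0$, and put $Z^*:=(\Y^\dagger\times Z)\setminus\{(\dagger,0)\}$. For a measurable map $\Gamma:\X\to Z$ and a finite measure $m$ on $\X$, let $m^\Gamma$ be the restriction to $Z^*$ of
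$$\int_\X Q(x,\dd\ell)\,\delta_{\Gamma(x)}(\dd z)\,m(\dd x).$$

\begin{definition}
Let $\iota$ be a finite measure on $Z^*$, and let $\kappa$ be a kernel from $Z$ to $Z^*$ with $\kappa(0,\cdot)=0$. The map $\Gamma$ is a \emph{reduction} of $\fm$ onto $(Z,\iota,\kappa)$ if
$$(\nu\mu)^\Gamma=\iota\qquad\text{and}\qquad(W(\cdot,y)\mu)^\Gamma=\kappa(\Gamma(y),\cdot)\quad\text{for all }y\in\X.$$
Two models are \emph{equivalent} if they have reductions onto the same triple.
\end{definition}

\begin{lemma}\label{lem easy}
Equivalent models with the same $h$ have records with the same law.
\end{lemma}
\begin{proof}
Give each event the state $(\ell,\Gamma(x))$, and delete the events in state $(\dagger,0)$. Their descendants are deleted too, since $\kappa(0,\cdot)=0$. The remaining events form a Poisson branching process on $Z^*$ whose law is specified by $\iota$, $\kappa$ and $h$. The record is a function of this process.
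\end{proof}

Every model has a canonical reduction. Fix a countable $\pi$-system $\mathcal G$ that contains $\Y$ and generates its $\sigma$-field. A \emph{pattern} is a tree in which each vertex is either \emph{free} or \emph{seen}. A seen vertex carries a set from $\mathcal G$, and every childless vertex is seen. The pattern is \emph{essential} if its root is seen or has at least two children. Let $\mathcal F$ be the countable set of patterns. If $F_1,\dots,F_k$ are the branches at the root of $F$, define recursively
$$f_F(x):=Q(x,A)\prod_{i\in[k]}Uf_{F_i}(x),\qquad t(F):=\int_\X f_F\bar\lambda\,\dd\mu,$$
where $A$ is the set carried by the root, with $A=\Y^\dagger$ for a free root. By the multivariate Mecke formula \cite[Chapter~4]{LP}, $t(F)$ is the mean number per unit time of embeddings of $F$ into the family trees such that each seen vertex has its reading in the prescribed set.

From now on $Z:=[0,\infty)^{\mathcal F}$, and $\Gamma$ is the \emph{influence profile}
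$$\Gamma(y):=\big(Uf_F(y)\big)_{F\in\mathcal F}.$$
We call $\sigma:=(\bar\lambda\mu)^\Gamma$ the \emph{signature} of the model.

\begin{proposition}\label{prop moment}
If $t(F)=t'(F)$ for all essential patterns $F$, then $\sigma=\sigma'$. If $\sigma=\sigma'$, then the influence profiles $\Gamma$ and $\Gamma'$ are reductions onto the same triple.
\end{proposition}

This result, and those of the next two sections, are proved in Appendix~B.

\section{Identifiability}\label{sec ident}
In the first theorem the readings are arbitrary, but no event is missed. Nothing is required of $h$ and $h'$ beyond being densities.

\begin{theorem}[Corrupted locations]\label{thm full}
Suppose that $Q(\cdot,\Y)\equiv1$ and $Q'(\cdot,\Y)\equiv1$, and that $W$ does not vanish almost everywhere. Then $(\fm,h)$ and $(\fm',h')$ have records with the same law if and only if $h=h'$ almost everywhere and the two models are equivalent.
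\end{theorem}

The second theorem allows any recording mechanism.

\begin{theorem}[Missed events]\label{thm missed}
Let $h$ satisfy Assumption~\ref{ass sing}. Then $(\fm,h)$ and $(\fm',h)$ have records with the same law if and only if the two models are equivalent.

Moreover, suppose that $h$ and $h'$ are step functions with finitely many steps, and that in $\fm$ a recorded event has a recorded child with positive probability. If $(\fm,h)$ and $(\fm',h')$ have records with the same law, then $h=h'$ almost everywhere.
\end{theorem}

Both theorems also hold for processes started from an empty history, as in \cite{BLM26}. Indeed, the proof of Lemma~\ref{lem easy} is unchanged, and the stationary law is the limit of the time-shifted laws.

\begin{example}[The exponential kernel]\label{ex exp}
Theorem~\ref{thm missed} is false for $h(t)=e^{-t}$. Let $\Y$ be a single point. In the first model, missed immigrants arrive at rate $1$, and each has a Poisson$(1)$ number of recorded, childless children. The first child has a delay $s$ with defective density $e^{-s}\exp(e^{-s}-1)$. It is followed by a Poisson$(e^{-s})$ number of siblings, at independent delays with density $h$.

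The same record is therefore produced by \emph{recorded} immigrants of type $u\in(0,1)$, arriving at rate $e^{u-1}\dd u$, with a Poisson$(u)$ number of childless children. To have $\nu>0$, add recorded childless immigrants at rate $1$ to both models. Recorded events trigger each other only in the second model, so the models are not equivalent.
\end{example}

Call a model \emph{separating} if $\Gamma$ is injective and $Q(x,\Y)=1$ whenever $\Gamma(x)=0$. The canonical reduction of such a model merges and deletes nothing.

\begin{corollary}\label{cor sep}
In the setting of Theorem~\ref{thm full} or~\ref{thm missed}, let two separating models have records with the same law. Then there is a Borel bijection $\psi$ between sets of full measure in $\X$ and $\X'$ that maps $\nu\mu$ to $\nu'\mu'$ and satisfies, almost everywhere,
$$Q'(\psi(x),\cdot)=Q(x,\cdot),\qquad \frac{W'(\psi(x),\psi(y))}{\nu'(\psi(x))}=\frac{W(x,y)}{\nu(x)}.$$
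\end{corollary}

Patterns with one vertex give a simple sufficient condition. A model is separating if the \emph{recorded columns} $\int W(x,y)Q(x,\cdot)\,\mu(\dd x)$, viewed as measures on $\Y$, are nonzero and differ for different $y$. In the next three examples, Assumption~\ref{ass sing} and knowledge of $h$ are needed only if events are missed.

\begin{example}[Unknown location errors]
Let $\X\subset\R^d$ be bounded, with Lebesgue measure. An event at $x$ is detected with an unknown probability $p(x)>0$ and read as $x+\varepsilon$, where $\varepsilon$ has an unknown law with mean zero. Consider graphons whose columns $W(\cdot,y)$ are distinct nonzero elements of $L^1$.

The Fourier transform of $pW(\cdot,y)$ is analytic, and that of $\varepsilon$ does not vanish near the origin. Hence these models are separating. The mean reading at $x$ is $x$, so $\psi$ is the identity; this way of fixing coordinates is borrowed from \cite{HS}. Thus $\nu$, $W$, $p$ and the error law are all identified.
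\end{example}

\begin{example}[Hidden regions]
Record only the events in a set $A\subset\X$, with their exact locations. The model is separating if the restrictions of the columns to $A$ are distinct and nonzero in $L^1(A)$. This holds for $W(x,y)=ce^{-|x-y|^2}$ on a Euclidean domain, with $A$ any ball in that domain. The network outside $A$ is then determined up to relabelling among separating models.
\end{example}

\begin{example}[One neuron]\label{ex one}
Let $\X=[n]$, $n\ge2$, with counting measure. Let $W$ be positive exactly on the edges of a strongly connected digraph, and record node $1$ only. For each $j\ge1$, one coordinate of $\Gamma(y)$ is the total weight of the walks of length $j$ from $y$ to $1$.

The multiset of edges of a walk, together with its end point, determines its starting point. So for $y\neq y'$ some of these polynomials in the weights differ, and the model is separating for almost all weights. Another network with at most $n$ nodes and the same record law must have $n$ distinct nonzero profiles. It is therefore separating, and it is a relabelling of the true network.
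\end{example}

\begin{remark}
Let $W\not\equiv0$ be a symmetric graphon on a probability space, let $\nu\equiv1$, and record all event times but no locations. The integrals $\int f_F\,\dd\mu$ are then the tree homomorphism densities of $W$, and they are the moments of $(\nu\mu)^\Gamma$. By \cite{GR}, two graphons have the same tree densities exactly when they are fractionally isomorphic. In this special case the record thus determines precisely $h$ and the fractional isomorphism class of $W$.
\end{remark}

\section{Network recovery}\label{sec est}
We now observe one stationary record on $[0,T]$, and we take $h$ to be known and $\Y$ to be finite. Let $\mathfrak M$ be any class of models that satisfy Assumption~\ref{ass basic} with common constants $C_0$ and $\varrho$.

Enumerate as $M_1,M_2,\dots$ the mixed moments of the counts $N^\circ(I\times\{\ell\})$, where $I$ ranges over bounded intervals with rational end points. Let $\hat M_j$ be the empirical average over the integer time shifts that fit in $[0,T]$, or zero if there are none. We show below that there are constants $C_j\ge\sup_{\mathfrak M}M_j$ with $\mathbb E|\hat M_j-M_j|\le C_jT^{-1/2}$ on $\mathfrak M$. Let $\hat\fm$ minimize
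\begin{equation}\label{contrast}
\sum_{j\geq1}2^{-j}C_j^{-1}|\hat M_j-M_j(\fm)|
\end{equation}
over $\mathfrak M$, up to an error $1/T$. For measurability, choose it from a countable subclass whose moment sequences are dense.

\begin{theorem}[Consistency]\label{thm cons}
Let $h$ satisfy Assumption~\ref{ass sing}.
\begin{enumerate}[label=(\roman*)]
\item Let $\hat\sigma$ be the signature of $\hat\fm$. For every continuous function $g$ on $\Y^\dagger\times Z$ with $g(\dagger,0)=0$,
$$\lim_{T\to\infty}\ \sup_{\fm\in\mathfrak M}\mathbb E\Big|\int g\,\dd\hat\sigma-\int g\,\dd\sigma\Big|=0.$$
\item In Example~\ref{ex one}, let $\mathfrak M$ be a compact set of stable parameters $\theta=(\nu,W)$ on the given digraph. For almost every $\theta\in\mathfrak M$, the distance from $\hat\theta$ to the nearest relabelling of $\theta$ is $O_{\mathbb P}(T^{-1/2})$.
\end{enumerate}
\end{theorem}

On a continuous space recovery is much slower. We determine the exact rate for binned locations. Let $\X=[0,1]$ and $\nu\equiv1$. Every event is recorded with the index of its bin, among $B$ bins of equal length. Let $\mathcal W$ be the class of $1$-Lipschitz functions $W:[0,1]^2\to[0,3/4]$ whose degree function $d(y):=\int_0^1W(x,y)\,\dd x$ satisfies
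$$d(y_2)-d(y_1)\ge(y_2-y_1)/4\qquad\text{for }y_1<y_2.$$
Monotonicity and the uniform baseline remove the freedom to relabel.

\begin{theorem}[Minimax rate for binned locations]\label{thm rate}
Let $h$ be bounded, supported in $[a,b]$ with $a>0$, and bounded away from zero on a right neighbourhood of $a$. There are $c_1,c_2,c_3>0$, depending only on $h$, such that for all large $T$ and all $1\le B\le T^{c_1}$,
$$c_2\frac{\log(B\log T)}{B\log T}\le\inf_{\hat W}\sup_{W\in\mathcal W}\mathbb E\|\hat W-W\|_{L^1}\le c_3\frac{\log(B\log T)}{B\log T}.$$
\end{theorem}

\begin{remark}
The event times improve on the bin width $1/B$ by the factor $\log T/\log(B\log T)$, and by no more. In particular, the error tends to zero for fixed $B$, including $B=1$. The lower bound holds for every $h$. Both bounds use the method of moment matching and polynomial approximation; see \cite{WY}. For fixed $B$ the rate coincides with the known rate for the mixing distribution of a Poisson mixture \cite{Miao}.
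\end{remark}

\section{Concluding remarks}\label{sec conclusion}
Under the hypotheses of Theorem~\ref{thm full} or~\ref{thm missed}, an imperfect recording identifies a graphon Hawkes process up to merging and deletion. The difficulty of recovering what remains is one of sample size. Several questions are left open.
\begin{itemize}
\item With missed events, we identify an unknown $h$ only among step functions. We also do not know the exact class of kernels for which Theorem~\ref{thm missed} holds.
\item The proofs rely on exact event times, on a baseline that is constant in time, and on the product form $W(x,y)h(t)$.
\item The estimators are not designed to be computed efficiently, and we have no bound on how the constant in Theorem~\ref{thm cons}(ii) grows with the size of the network.
\end{itemize}

\section*{Appendix A: Linear independence of tree functions}

\subsection*{Trees without hidden vertices}
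For a tree $F$ on the vertex set $\{0,\dots,n\}$, with root $0$ and parent map $\pi$, put
$$h_F(t_0,\dots,t_n):=\prod_{v\in[n]}h(t_v-t_{\pi(v)}).$$
This function is invariant under a common shift of its arguments, so we may set $t_0=0$ when convenient.

\begin{lemma}\label{lem full}
For every probability density $h$ on $(0,\infty)$ and every $n$, the functions $h_F$ are linearly independent modulo null sets.
\end{lemma}

\begin{proof}
Suppose that $\sum_Fc_Fh_F=0$ almost everywhere. We distinguish three cases according to the tail of $h$. An exponential polynomial is a finite linear combination of functions $t^ke^{\zeta t}$; the zero function is one.

\emph{Case 1: $h$ is not an exponential polynomial on any half-line.} We claim that for all $r>0$ and $j\ge1$, and almost all $s\in[-r,r]^j$, the translates $h(\cdot-s_i)$ are linearly independent on $(r,\infty)$.

If not, take $j$ minimal. By Fubini's theorem there is a set $E\subset[-r,r]$ of positive measure such that the translates by $s\in E$ span a finite-dimensional space on $(r,\infty)$. Choose a basis of translates by $s_1,\dots,s_k\in E$. Expanding twice in this basis shows that for $s\in E+E$, the restriction of $h(\cdot-s)$ to $(2r,\infty)$ lies in the span $V$ of the functions $h(\cdot-s_i-s_l)$.

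By Steinhaus' theorem, $E+E$ contains an interval. Since $V$ is closed in the space of distributions, differentiation in $s$ shows that it contains all distributional derivatives of one translate. So $h$ solves a linear differential equation with constant coefficients on a half-line, which is excluded. This proves the claim.

Now use induction on $n$. Fix $v\in[n]$, take all other times in $[-r,r]$, and let $t_v>r$. Only trees in which $v$ is a leaf contribute, so
$$\sum_{u\ne v}h(t_v-t_u)\sum_{F:\ v\text{ is a leaf},\ \pi(v)=u}c_F\,h_{F-v}=0.$$
By the claim, each inner sum vanishes almost everywhere, for every $r$. The induction hypothesis gives $c_F=0$ whenever $v$ is a leaf of $F$. Every tree has a leaf in $[n]$, so all coefficients vanish.

\emph{Case 2: $h$ has bounded support.} Let $b$ be the right end point of the essential support. Among the trees with $c_F\ne0$, choose one with the largest sum of depths, and let $(\delta_v)$ be its depths. Put $t_v=b\delta_v-s_v$, with $s_0=0$ and $s_v\in(0,b)$.

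A tree contributes on this region only if each $v$ has depth at least $\delta_v$, and hence exactly $\delta_v$. With $\tilde h(s):=h(b-s)$ we obtain
$$\sum_{F\text{ with depths }\delta}c_F\prod_{v\in[n]}\tilde h(s_v-s_{\pi(v)})=0\quad\text{almost everywhere on }(0,b)^n.$$
A vertex $v$ of maximal depth is a leaf in all of these trees. For distinct $s_u\in[0,b)$, the functions $\tilde h(\cdot-s_u)$ are linearly independent on $(0,b)$, because their supports have distinct left end points. Thus the relation holds separately for each choice of $\pi(v)$, with $v$ removed. Repeating this isolates each $c_F$ and shows that it is zero, a contradiction.

\emph{Case 3: $h$ is a nonzero exponential polynomial on a half-line.} The Laplace transform $\Phi$ of $h$ is then meromorphic on $\mathbb C$. Its poles form a finite nonempty subset of the open left half-plane. Let $\zeta$ be a pole of maximal modulus, and let $q$ be its order. No integer multiple of $\zeta$ other than $\zeta$ itself is a pole.

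Identify a tree with the family of descendant sets of its $n$ non-root vertices. These sets determine the tree, any two are nested or disjoint, and their indicators are linearly independent. Taking Laplace transforms gives the meromorphic identity
$$\sum_Fc_F\prod_{S\in F}\Phi(\omega_S)=0\quad\text{on }\mathbb C^n.$$
Fix a tree $F_0$, and list its sets as $S_1,\dots,S_n$ in breadth-first order. Let $L_k:=\{\omega:\omega_{S_1}=\dots=\omega_{S_k}=\zeta\}$. We prove by induction on $k$ that
\begin{equation}\label{residue}
\sum_{F\ni S_1,\dots,S_k}c_F\prod_{S\in F\setminus\{S_1,\dots,S_k\}}\Phi(\omega_S)=0\quad\text{on }L_k.
\end{equation}
The forms $\omega_S$ that occur here are nonconstant on $L_k$, so each factor is meromorphic there. For $k=n$, the identity reads $c_{F_0}=0$.

Assume \eqref{residue} for $k-1$, and suppose that one of its factors $\Phi(\omega_S)$, with $S\in F$, is singular along all of $L_k$. Then $\mathbf 1_S$ is a linear combination of $\mathbf 1_{S_1},\dots,\mathbf 1_{S_k}$ in which $\mathbf 1_{S_k}$ occurs.

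Let $u$ be the parent in $F_0$ of the vertex with descendant set $S_k$, and let $S_*$ be the descendant set of $u$ in $F_0$. Partition $S_*$ into $S_k$, the sets of the earlier children of $u$, and a remainder that contains $u$. The function $\mathbf 1_S$ is constant on each part, with different values on $S_k$ and on the remainder. Since $S_*$ belongs to $F$ or is the whole vertex set, it follows that $S\subset S_*$.

There are now two possibilities. If $S$ is the union of $S_k$ and the sets of $j\geq0$ earlier children, then $\omega_S=(1+j)\zeta$ on $L_k$. Otherwise $u\ne0$, the set $S$ is the complement in $S_*$ of such a union, and $\omega_S=-j\zeta$. Hence the factor is singular only if $S=S_k$. Multiplying by $(\omega_{S_k}-\zeta)^q$ and restricting to $L_k$ gives \eqref{residue}.
\end{proof}

\subsection*{Trees with hidden vertices}
A \emph{shape} of order $n$ is a tree together with a placement of the indices $0,\dots,n$ on its vertices, such that every edge has at least one index on each side. A vertex may carry no index or several, and isomorphic shapes are identified.

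The \emph{spine} is the path from the root to the index $0$. For an edge $e$, let $A_e\subset[n]$ be the set of indices that $e$ separates from $0$. Give the edges independent durations with density $h$, and let $t_v$ be the resulting time of index $v$. Then $(t_v-t_0)_{v\in[n]}$ has characteristic function
$$\phi_F(\omega):=\prod_{e\text{ off the spine}}\phi(\omega_{A_e})\prod_{e\text{ on the spine}}\overline{\phi(\omega_{A_e})},\qquad\omega\in\R^n.$$
For $n\ge1$ there are infinitely many shapes.

\begin{lemma}\label{lem hidden}
Let $h$ satisfy Assumption~\ref{ass sing}. If $\sum_F|c_F|<\infty$ and $\sum_Fc_F\phi_F\equiv0$, where $F$ ranges over the shapes of order $n$, then all $c_F$ vanish.
\end{lemma}

\begin{proof}
Suppose not. We pass to high frequencies to obtain a finite relation, extract from it a relation between shapes with the same timing, and rule that out by induction on $n$.

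\emph{Step 1: A finite relation.} Let $D$ be the least number of edges of a shape with $c_F\ne0$. By Dirichlet's approximation theorem, there are $R_k\to\infty$ with $e^{\ii a_lR_k}\to1$ for all $l$. Take $\omega=R_kx+u$, where $x$ has positive integer entries and $u\in\R^n$, and multiply the relation by $R_k^{\gamma D}$. Shapes with more than $D$ edges contribute $O(R_k^{-\gamma})$ in total. In the limit,
\begin{equation}\label{leading}
\sum_{F\text{ with $D$ edges}}c_F\,m_F(x)\prod_{e\text{ off the spine}}P(u_{A_e})\prod_{e\text{ on the spine}}\overline{P(u_{A_e})}=0,
\end{equation}
where $m_F(x):=\prod_ex_{A_e}^{-\gamma}$. The sum is finite. By homogeneity and continuity, \eqref{leading} holds for all $x\in(0,\infty)^n$.

\emph{Step 2: Equal timing.} Give the edges on the spine duration $a_1$ and all other edges duration $a_L$, and put the index $0$ at time zero. This assigns a time to every vertex, and vertices on the spine have nonpositive times. Let $\delta_F\in\R^n$ list the times of the indices $1,\dots,n$.

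The term of $F$ in \eqref{leading} is a trigonometric polynomial in $u$. The sum of the coordinates of its frequencies is maximized by exactly one choice of summands, namely $a_L$ off the spine and $a_1$ on it. This choice has frequency $\delta_F$ and a nonzero coefficient.

Among the shapes in \eqref{leading} with $c_F\ne0$, choose a vector $\delta=\delta_F$ with maximal coordinate sum. The coefficient of $e^{\ii\langle\delta,u\rangle}$ in \eqref{leading} is then a nontrivial linear relation between functions $m_F$ with $\delta_F=\delta$.

\emph{Step 3: Induction.} We show that no such relation exists, whatever the numbers of edges. For $n=0$ there is only one shape. Let $n\ge1$, and consider only the shapes that have a nonzero coefficient in a given relation. The relation extends analytically to $\operatorname{Re}x_v>0$, $v\in[n]$.

Let $s_F(v)$ be the number of spine edges between the indices $0$ and $v$, and let $k:=\min_{F,v}s_F(v)$. In every shape, the last $k$ edges of the spine lead to the index $0$ alone. Delete them and move that index up accordingly. This multiplies all $m_F$ by the same function, shifts all $\delta_F$ equally, and keeps the shapes distinct. We may therefore assume that $k=0$.

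\emph{Step 3A.} Suppose that in some shape a vertex of positive time has at least two indices on its descendants. Let $\tau>0$ be the latest time of such a vertex, over all shapes, and let $i,j\in[n]$ be two indices below one that attains it. In any shape, the last common ancestor $r$ of $i$ and $j$ has time at most $\tau$. Since no edge lasts longer than $a_L$, the graph distance satisfies
$$a_L\operatorname{dist}(i,j)\ge\delta_i+\delta_j-2\tau,$$
with equality exactly when $r$ has time $\tau$. In that case, by the maximality of $\tau$, the path from $i$ to $j$ consists of $(\delta_i-\tau)/a_L$ edges with $A_e=\{i\}$ and $(\delta_j-\tau)/a_L$ edges with $A_e=\{j\}$.

Replace $(x_i,x_j)$ by $(x_i+\ii R,x_j-\ii R)$. The factors of edges off the path do not change, and each factor on the path has modulus asymptotic to $R^{-\gamma}$. Divide by the path factor common to the shapes with equality, and let $R\to\infty$. Only those shapes remain.

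In each of them, delete the path edges and put a single index at $r$, with variable $x_i+x_j$. We get distinct shapes of order $n-1$ with a common timing vector, and a nontrivial relation between them. This contradicts the induction hypothesis.

\emph{Step 3B.} Otherwise, choose $j$ such that $s_F(j)=0$ for some shape $F$. In every shape,
$$a_L\operatorname{dist}(0,j)=\delta_j+(a_1+a_L)s_F(j).$$
Multiply the relation by $x_j^{\gamma\delta_j/a_L}$ and let $x_j\to\infty$. Only the shapes with $s_F(j)=0$ remain. In them, the edges between $0$ and $j$ end at vertices of positive time, and so have $A_e=\{j\}$. Deleting these edges and the index $j$ again leaves distinct shapes of order $n-1$ with a common timing vector, and gives the same contradiction.
\end{proof}

\section*{Appendix B: Relegated proofs of Sections~\ref{sec setup}--\ref{sec est}}

\begin{proof}[Proof of Proposition~\ref{prop moment}]
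We solve a moment problem on $Z^*$, and apply the solution to the signature and to the offspring measures.

\emph{Step 1: The moment problem.} For a pattern $F$ with root set $A$ and branches $F_1,\dots,F_k$, put
$$g_F(\ell,z):=\mathbf 1_A(\ell)\prod_{i\in[k]}z_{F_i}.$$
Since $g_F(\dagger,0)=0$, every finite measure $m$ on $\X$ satisfies
\begin{equation}\label{moment}
\int g_F\,\dd m^\Gamma=\int f_F\,\dd m.
\end{equation}
Consider a finite measure on $Z^*$ under which each coordinate of $z$ is bounded. We claim that it is determined by the integrals of the $g_F$ with $F$ essential.

Patterns with a seen root give all mixed moments of $z$ on $\{\ell\in A\}$, for $A\in\mathcal G$. They therefore determine the measure on $\{\ell\ne\dagger\}$. For each pattern $G$, the essential patterns with a free root give all mixed moments of the $z$-marginal weighted by $z_G^2$. They therefore determine that marginal on $\{z\ne0\}$. Subtraction gives the measure on $\{\ell=\dagger,z\ne0\}$. This proves the claim, and by \eqref{moment} also the first assertion.

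\emph{Step 2: The common triple.} Let $\kappa_y:=(W(\cdot,y)\mu)^\Gamma$. By \eqref{moment}, $\int g_F\,\dd\kappa_y=\Gamma(y)_F$. By Step~1, $\kappa_y$ depends only on $\Gamma(y)$, in the same way for both models, and it vanishes if $\Gamma(y)=0$.

A Borel map between standard Borel spaces that is constant on the fibres of another such map is a Borel function of the latter, by Lusin's separation theorem. Applied on the disjoint union of $\X$ and $\X'$, this yields one kernel $\kappa$ for both models. Finally, \eqref{mean} gives
$$(\nu\mu)^\Gamma=\sigma-\int\kappa(z,\cdot)\,\sigma(\dd\ell,\dd z),$$
and the right-hand side is the same for both models.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm full}]
Sufficiency is Lemma~\ref{lem easy}. For necessity, we recover first the law of a cluster and then that of its family tree.

\emph{Step 1: Clusters.} The law of a Poisson cluster process determines the intensity measure of its nonempty clusters. This is the uniqueness of the KLM measure \cite[Section~10.2]{DVJ}. Since no event is missed, the first point of a cluster is its immigrant. Hence the record law determines the finite measure
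$$\Pi:=\int_\X\Pi_x\,\nu(x)\,\mu(\dd x),$$
where $\Pi_x$ is the law of the times and readings in the cluster of an immigrant at $(0,x)$. Clusters with two points have positive mass, and their gap has density $h$. So $h=h'$ almost everywhere.

\emph{Step 2: Family trees.} Restrict $\Pi$ to clusters with $n+1$ points, and number the non-immigrants in uniformly random order. Require the reading of point $v$ to lie in a set $A_v\in\mathcal G$, for $v=0,\dots,n$. The times then have density $\sum_Fc_Fh_F(0,\cdot)$, where
$$c_F=\frac1{n!}\int\nu(x_0)\prod_{v=0}^nQ(x_v,A_v)e^{-U1(x_v)}\prod_{v\in[n]}W(x_v,x_{\pi(v)})\,\mu^{\otimes(n+1)}(\dd x)$$
is the mass of the clusters with family tree $F$ and readings in these sets.

By Lemma~\ref{lem full}, each $c_F$ is the same in both models. So family trees with their readings occur at the same rates in both. Counting embeddings gives $t(F)=t'(F)$ for every pattern, and Proposition~\ref{prop moment} applies.
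\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm missed}]
Again only necessity needs proof. We expand the cumulants over shapes and apply Lemma~\ref{lem hidden}.

\emph{Step 1: The expansion.} The factorial cumulant measure of order $n+1$ of a Poisson cluster process is the mean measure of ordered $(n+1)$-tuples of distinct points from a common cluster \cite[Section~6.3]{DVJ}. Such a tuple spans a unique shape of order $n$, rooted at its last common ancestor, with the indices on distinct vertices.

Fix $A_0,\dots,A_n\in\mathcal G$. View such a shape as an essential pattern in which the vertex with index $v$ carries $A_v$ and all other vertices are free. Every essential pattern arises in this way, and a shape has no nontrivial automorphism. With the readings restricted to $A_0,\dots,A_n$, the factorial cumulant measure is therefore
\begin{equation}\label{cumulant}
\sum_Ft(F)\Lambda_F.
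\end{equation}
Here $\Lambda_F$ is the measure on $\R^{n+1}$ under which $t_0$ has Lebesgue measure and, independently, $(t_v-t_0)_{v\in[n]}$ has characteristic function $\phi_F$.

A shape consists of at most $2n$ chains whose inner vertices are free and have one child. A chain of $j$ edges contributes the operator $U^j$. If $F$ has $D$ edges, it follows that
\begin{equation}\label{summable}
0\le t(F)\le\|\bar\lambda\|_{L^1}C_0^{2n}\varrho^{D},\qquad \|\bar\lambda\|_{L^1}\le C_0^2/(1-\varrho).
\end{equation}
For fixed $n$, the number of shapes with $D$ edges grows polynomially in $D$. Hence the coefficients in \eqref{cumulant} are summable.

\emph{Step 2: Identification.} Equal record laws give $\sum_F(t(F)-t'(F))\phi_F\equiv0$. By Lemma~\ref{lem hidden}, $t(F)=t'(F)$ for every essential pattern. Proposition~\ref{prop moment} shows that the models are equivalent.

\emph{Step 3: Step functions.} Let $h$ have jumps $j_l$ at the lags $a_l$, so that $\phi(\tau)=\ii\tau^{-1}\sum_lj_le^{\ii a_l\tau}$. Let $t_*>0$ be the rate of pairs consisting of a recorded parent and a recorded child. For $n=1$ and $A_0=A_1=\Y$,
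$$\sum_Ft(F)\phi_F(\tau)=-\frac{2t_*}{\tau}\sum_lj_l\sin(a_l\tau)+O(\tau^{-2}).$$
A trigonometric polynomial that tends to zero vanishes identically. Hence $t_*h$ and $t_*'h'$ have the same jumps at positive lags. Both vanish eventually, so they are equal almost everywhere. Integration gives $t_*=t_*'$, and thus $h=h'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor sep}]
The two preceding proofs show that $\Gamma$ and $\Gamma'$ are reductions onto the same triple. A separating model puts no mass on $(\dagger,0)$, so the $z$-marginal of $m^\Gamma$ is the image of $m$ under $\Gamma$. In particular, $\nu\mu$ and $\nu'\mu'$ have the same image.

Injective Borel maps have Borel images and Borel inverses. Thus $\psi:=(\Gamma')^{-1}\circ\Gamma$ is a Borel bijection between sets of full measure, and it maps $\nu\mu$ to $\nu'\mu'$. Disintegrating $\iota$ over $z$ gives the identity for $Q$. Since the kernel $\kappa$ is common, $\psi$ maps $W(\cdot,y)\mu$ to $W'(\cdot,\psi(y))\mu'$. Taking densities gives the identity for $W$.
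\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm cons}]
We bound the error in the moments, and then show that the moments can be inverted continuously.

\emph{Step 1: Moments.} The covariance of two products of counts is a finite sum of products of cumulants, each of which has a factor that links the two groups. By \eqref{cumulant} and \eqref{summable}, these covariances are summable over integer time shifts, uniformly on $\mathfrak M$. This provides the constants $C_j$.

Let $\Delta(\fm,\fm')$ be the sum \eqref{contrast} with $M_j(\fm')$ in place of $\hat M_j$. For $T\geq1$, the triangle inequality gives
\begin{equation}\label{Delta}
\mathbb E\,\Delta(\hat\fm,\fm)\le3T^{-1/2}.
\end{equation}

\emph{Step 2: Part (i).} Suppose that $\Delta(\fm_i,\fm_i')\to0$ in $\mathfrak M$. Along any subsequence we can find a further one on which $t_i(F)-t_i'(F)$ has a limit $c_F$ for every $F$. The values of \eqref{cumulant} on rational boxes are polynomials in the moments. By \eqref{summable} and dominated convergence, $\sum_Fc_F\Lambda_F=0$, and Lemma~\ref{lem hidden} gives $c_F=0$. Together with \eqref{moment} and \eqref{Delta}, this proves (i) for $g=g_F$ with $F$ essential.

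All signatures in the class have bounded mass and are carried by one compact subset of $\Y^\dagger\times Z$. The span of these $g_F$ is an algebra, since multiplication corresponds to joining roots. It separates points, and its only common zero is $(\dagger,0)$. The Stone--Weierstrass theorem completes the proof of (i).

\emph{Step 3: Part (ii).} The set $\Theta$ of positive stable parameters is open and connected. Each $M_j$ is real analytic on $\Theta$, because \eqref{cumulant} converges locally uniformly for complex parameters.

Let $r$ be the largest dimension of the span of the gradients $\nabla M_j(\theta)$. It is attained on an open set, and hence at a separating $\theta$. Choose $r$ moments with independent gradients there. Near $\theta$, all moments are constant on the level manifold of these $r$ moments. But the proof of Theorem~\ref{thm missed} uses only moments, so by Example~\ref{ex one} only finitely many parameters have the same moments as $\theta$. Therefore $r=\dim\Theta$.

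Some Jacobian determinant is thus a nonzero analytic function, and it is nonzero almost everywhere. Take a separating $\theta$ at which it does not vanish. Near $\theta$, and by symmetry near each of its relabellings in $\Theta$, the inverse function theorem bounds the distance to that point by $C\Delta(\cdot,\theta)$. On the rest of the compact set $\mathfrak M$, the continuous function $\Delta(\cdot,\theta)$ is bounded away from zero. Now apply \eqref{Delta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm rate}]
Put $m_*:=\log T/\log(B\log T)$, and let $X_1,\dots,X_B$ be the bins. For the lower bound, we construct two degree functions with about $m_*$ equal moments in every bin. For the upper bound, we estimate about $m_*$ moments from configurations in which the latency restricts the possible parents.

\emph{Step 1: Lower bound.} Let $m:=\lceil4m_*\rceil$. Then $Bm/e\ge\sqrt{B\log T}$, and hence $B^mm!\ge T^2$.

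Define $\chi$ on $[-1,1]$ by $\chi(\cos\vartheta):=\operatorname{sign}\sin((m+1)\vartheta)$. Its sine series shows that $\chi$ is orthogonal to the polynomials of degree less than $m$. Its primitive has slopes $\pm1$ on $m+1$ intervals, and so has $L^1$ norm at least $1/(m+1)$.

Let $d(y):=y/2$. In each bin, the law of $d(y)$ for uniform $y$ is uniform on an interval of length $1/(2B)$. Multiply its density by $1+\chi/2$, with $\chi$ rescaled to that interval, and let $d'$ be the increasing function that has these laws in the bins. The slopes of $d'$ are $1/3$ and $1$. Hence $W(x,y):=d(y)$ and $W'(x,y):=d'(y)$ belong to $\mathcal W$, and
$$\|W-W'\|_{L^1}\ge c/(Bm).$$

In both models, all locations are independent and uniform. The models differ only in the law of the number of children given the bin, say $(p_k)$ and $(p'_k)$. Write $\mathrm{Po}(k;\xi):=e^{-\xi}\xi^k/k!$. For $\xi\le1$ we have $\sum_kk|\partial_\xi^m\mathrm{Po}(k;\xi)|\le2^m(m+1)$. Expanding around the centre of the interval gives
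$$\sum_kk|p_k-p_k'|\le\frac{2^m(m+1)}{(4B)^m\,m!}\le T^{-2}.$$

Couple the clusters generation by generation, with common bins and delays and maximally coupled offspring numbers. The children of events at which the numbers disagree, together with their descendants, occur at rate $O(T^{-2})$. So the two records agree on $[0,T]$ with probability $1-O(1/T)$. Le Cam's two-point argument gives the lower bound.

\emph{Step 2: Test configurations.} Fix $\epsilon\in(0,a/2)$ such that $h$ is bounded away from zero on $(a,a+2\epsilon)$, and let $\eta:=T^{-1/12}$. Define
$$I_0:=[0,\eta],\quad I_1:=[a+\eta,a+2\eta],\quad I_2:=[a+\epsilon,a+2\epsilon],\quad I_3:=[2a,2a+\epsilon].$$
Let $E_0$ be the event that $[-b,0)$ contains no point. The number of clusters that meet this interval is Poisson with mean at most $4b$, so $\mathbb P(E_0)\ge e^{-4b}$. Given $E_0$, the process restarts from an empty history. We use two kinds of subevents of $E_0$.
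\begin{itemize}
\item On $E_j^\beta$, the interval $[0,a+\epsilon)$ contains exactly one point, which lies in $I_0\times X_\beta$, and $I_2$ contains $j$ points.
\item On $E_{jk}^{\alpha\beta}$, it contains exactly two points, one in $I_0\times X_\beta$ and one in $I_1\times X_\alpha$, while $I_2$ and $I_3$ contain $j$ and $k$ points.
\end{itemize}

Let $H_1:=\int_a^{a+\epsilon}h$, $H_2:=\int_{I_2}h$ and $H_3:=\int_{I_3}h$, so that $H_1,H_2>0$. Let $\bar h$ be the average of $h(s_1-s_0)$ over $I_0\times I_1$; it is bounded and bounded away from zero. Write
$$u=d(x),\quad v=d(y),\quad\xi=\epsilon+H_2v,\quad\zeta=\epsilon+H_1u+H_3v.$$
Points after time $a+\epsilon$ have no children before $2a+\epsilon$. So, given the history up to $a+\epsilon$, the counts in $I_2$ and $I_3$ are independent Poisson variables. Uniformly in all indices,
\begin{align}
\frac{\mathbb P(E_j^\beta\mid E_0)}{\eta e^{-a-\epsilon}}&=\int_{X_\beta}e^{-H_1v}\,\mathrm{Po}(j;\xi)\,\dd y+O(\eta),\label{one}\\
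\frac{\mathbb P(E_{jk}^{\alpha\beta}\mid E_0)}{\eta^2e^{-a-\epsilon}}&=\int_{X_\alpha\times X_\beta}\big(1+\bar hW(x,y)\big)e^{-H_1v}\,\mathrm{Po}(j;\xi)\,\mathrm{Po}(k;\zeta)\,\dd x\,\dd y+O(\eta).\label{two}
\end{align}

\emph{Step 3: The estimator.} Now let $m:=\lfloor c_0m_*\rfloor$, with a small $c_0$ to be chosen. If $c_1<c_0/2$, then $m\ge1$ for large $T$. Cut $[0,T]$ into windows of length $b+3a$, and compute the frequencies of the translates of $E_0$, $E_j^\beta$ and $E_{jk}^{\alpha\beta}$ for $j,k\le2m$.

The Poincar\'e inequality for Poisson processes \cite[Chapter~18]{LP} bounds a variance by the integral of the expected squared effect of adding one cluster. A cluster affects at most as many windows as it has points in $[0,T]$, and cluster sizes have bounded second moments. So each frequency has variance at most $C/T$. With probability at least $1-CB^2m^2T^{-1/2}$, all of them are within $T^{-1/4}$ of their means.

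Let $\hat W\in\mathcal W$ minimize the largest discrepancy between frequencies and probabilities, up to an error $T^{-1/4}$. We write $W'=\hat W$, and from now on we work on the event just described. There the probabilities under $W$ and $W'$ differ by at most $3T^{-1/4}=3\eta^3$. Hence the integrals in \eqref{one} and \eqref{two} differ by $O(\eta)$ between the two graphons.

\emph{Step 4: Polynomial test functions.} Put $w(v):=e^{-(H_1+H_2)v}$. Let $\rho_\beta$ be the image under $d$ of the measure $w(d(y))\,\dd y$ on $X_\beta$. Since $d^{-1}$ is Lipschitz, $W(x,y)=\tilde W(d(x),d(y))$ for a bounded $C$-Lipschitz function $\tilde W$ on $[0,1]^2$. Put
$$V(u,v):=\big(1+\bar h\tilde W(u,v)\big)e^{H_2u-H_3v}.$$
Up to the factors $e^{-\epsilon}/j!$ and $e^{-2\epsilon}/(j!\,k!)$, the integrals in \eqref{one} and \eqref{two} are $\int\xi^j\,\dd\rho_\beta$ and $\int\xi^j\zeta^kV\,\dd\rho$, where $\rho:=\rho_\alpha\otimes\rho_\beta$.

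The cases $j=0,1$ show that the barycentres of $\rho_\beta$ and $\rho_\beta'$ differ by $O(B\eta)$, which is $O(1/B)$ for small $c_1$. Both measures are therefore carried by one interval $K_\beta\subset[0,1]$, of length between $1/B$ and $C/B$.

A polynomial of degree at most $2m$ in each variable that is bounded by $1$ on $K_\alpha\times K_\beta$ has coefficients at most $(CB)^{4m}$. Also, $(u,v)\mapsto(\xi,\zeta)$ is an invertible affine map. Consequently, for such a polynomial $p$,
\begin{equation}\label{match}
\Big|\int p\,\dd(\rho-\rho')\Big|\le\varepsilon_T,\qquad\Big|\int pV\,\dd\rho-\int pV'\,\dd\rho'\Big|\le\varepsilon_T,\qquad\varepsilon_T:=\eta(CBm)^{Cm},
\end{equation}
where the second bound requires total degree at most $2m$. The first bound holds equally for $\rho_\beta-\rho_\beta'$ in one variable. Choose $c_0$ so small that $\varepsilon_T\le T^{-1/24}$, and then $c_1$ so small that $\varepsilon_T\le r^4$, where $r:=1/(Bm)$.

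\emph{Step 5: Reconstruction.} Since $d$ and $d'$ are increasing, Kantorovich duality gives
$$\int_{X_\beta}|d-d'|=\sup_f\int_{X_\beta}\big(f(d)-f(d')\big)=\sup_f\int\frac fw\,\dd(\rho_\beta-\rho'_\beta),$$
where $f$ ranges over the $1$-Lipschitz functions with $f(0)=0$. By Jackson's theorem, $f/w$ is within $Cr$ of a polynomial of degree $m$ on $K_\beta$. So the supremum is at most $Cr/B+C\varepsilon_T$, and $\|d-d'\|_{L^1}\le Cr$.

In the same way, take polynomials $q$ and $q'$, of degree $m$ in each variable, within $Cr$ of $V$ and $V'$ on $K_\alpha\times K_\beta$. Put $p:=q-q'$. By \eqref{match},
$$\int p^2\,\dd\rho\le\int pq\,\dd\rho-\int pq'\,\dd\rho'+C\varepsilon_T\le Cr\int|p|\,\dd(\rho+\rho')+C\varepsilon_T,$$
and $\int p^2\,\dd\rho'\le\int p^2\,\dd\rho+C\varepsilon_T$. Both measures have mass at most $B^{-2}$. The Cauchy--Schwarz inequality therefore yields $\|p\|_{L^2(\rho)}\le Cr/B$, and hence
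$$\int|V-V'|\,\dd\rho\le Cr/B^2.$$
Summing over $\alpha$ and $\beta$, and using that $\tilde W'$ is Lipschitz, we obtain
$$\|W-W'\|_{L^1}\le\iint|\tilde W-\tilde W'|(d(x),d(y))\,\dd x\,\dd y+C\|d-d'\|_{L^1}\le Cr.$$
For small $c_1$, the exceptional event of Step~3 has probability $O(r)$. Since $r$ is of order $1/(Bm_*)$, this proves the upper bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BLM24} J.~R. Baars, R.~J.~A. Laeven and M.~R.~H. Mandjes. Spatiotemporal Hawkes processes with a graphon-induced connectivity structure. arXiv:2409.16903, 2024.
\bibitem{BLM26} J.~R. Baars, R.~J.~A. Laeven and M.~R.~H. Mandjes. Graphon Hawkes processes: sparse estimation and network recovery. arXiv:2610.16677, 2026.
\bibitem{BK} D. Blackwell and L. Koopmans. On the identifiability problem for functions of finite Markov chains. \emph{Ann. Math. Statist.} 28, 1957.
\bibitem{DVJ} D.~J. Daley and D. Vere-Jones. \emph{An Introduction to the Theory of Point Processes}, Volumes I and II, second edition. Springer, 2003 and 2008.
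\bibitem{GR} J. Greb\'ik and I. Rocha. Fractional isomorphism of graphons. \emph{Combinatorica} 42, 2022.
\bibitem{Hawkes} A.~G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika} 58, 1971.
\bibitem{HO} A.~G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.} 11, 1974.
\bibitem{HHL} J. Hladk\'y, E.~K. Hng and A.~M. Limbach. Graphon branching processes and fractional isomorphism. Preprint, 2024.
\bibitem{HJS} A.~J. Holbrook, X. Ji and M.~A. Suchard. Bayesian mitigation of spatial coarsening for a Hawkes model applied to gunfire, wildfire and viral contagion. arXiv:2010.02994, 2020.
\bibitem{HS} Y. Hu and S.~M. Schennach. Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 2008.
\bibitem{IAK} H. Ito, S. Amari and K. Kobayashi. Identifiability of hidden Markov information sources and their minimum degrees of freedom. \emph{IEEE Trans. Inform. Theory} 38, 1992.
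\bibitem{JHR} S. Jovanovi\'c, J. Hertz and S. Rotter. Cumulants of Hawkes point processes. \emph{Phys. Rev. E} 91, 2015.
\bibitem{JL} J. Jung and K. Lee. Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428, 2026.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{Miao} Z. Miao, W. Kong, R.~K. Vinayak, W. Sun and F. Han. Fisher--Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics. \emph{J. Amer. Statist. Assoc.} 119, 2024.
\bibitem{MS} E. Mossel and A. Sridhar. Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717, 2026.
\bibitem{UK} T. Uda and S. Koyama. Spatio-temporal coarse-grained Hawkes processes. arXiv:2610.01151, 2026.
\bibitem{WS} X. Wang and A. Shojaie. Causal discovery in high-dimensional point process networks with hidden nodes. \emph{Entropy} 23, 2021.
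\bibitem{Cox} \emph{When is a Hawkes process a Cox process?} arXiv:2612.26908, 2026.
\bibitem{WY} Y. Wu and P. Yang. Polynomial methods in statistical inference: theory and practice. \emph{Found. Trends Commun. Inf. Theory} 17, 2020.
\end{thebibliography}
\end{document}
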